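\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{\textbf{Bounding privacy tests of extendible states\\ via counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh, Horodecki, Philip, and Wilde showed that a $k$-extendible state passes a privacy test of key dimension $d$ with probability at most $\frac1d+\frac1k-\frac1{dk}$. We derive this theorem from a counting identity and one application of the Cauchy--Schwarz inequality to $d$ numbers. If a unit prize is split equally among those of the $k$ receivers whose key agrees with the sender's, then each receiver expects at most $1/k$, and the privacy test is at most $(d+k-1)/d$ times the observable for one receiver's share. The proof needs no purification, no overlap between two tests, and no norm bound for a sum of projections. We also show that the bound is attained for every privacy test. Finally, for $k$ tests that share the sender's key system and key basis, splitting the prize unequally determines which passing probabilities can be met or exceeded simultaneously.
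\end{abstract}

\section{Introduction}

A key that Alice shares with Bob cannot be secret if other parties know it as well as he does. In quantum information theory, the two sides of this principle are expressed by private states~\cite{HHHO05,HHHO09} and by $k$-extendible states~\cite{Wer89,DPS04}. A private state carries a perfect secret key, and it is recognized by a measurement called the privacy test~\cite{HHHLO08,WTB17}. A $k$-extendible state is one in which Bob could be any one of $k$ interchangeable parties.

Singh, Horodecki, Philip, and Wilde connected the two notions in~\cite[Theorem~1]{SHPW25}: a $k$-extendible state passes a privacy test of key dimension $d$ with probability at most
\begin{equation}\label{eq:value}
    \frac1d+\frac1k-\frac1{dk}=\frac{d+k-1}{d}\cdot\frac1k .
\end{equation}
All of their limits on one-way distillable key and forward-assisted private capacity rest on this theorem. The same number was already known to bound the fidelity with a maximally entangled state, a fact used in~\cite{KDWW19} to limit quantum communication. It does not depend on the shield systems or on the twisting unitary, which are all that distinguish a private state from a maximally entangled one. This suggests the following question:
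\begin{quote}
\emph{Can the bound be proved by looking only at the measured keys?}
\end{quote}
We show that it can. In our proof, the factor $1/k$ in~\eqref{eq:value} bounds one party's expected share of a prize, and $d+k-1$ counts the $d$ key values together with the $k-1$ other parties.

\subsection{Earlier proofs}

The argument of~\cite{SHPW25} first reduces to states with a pure symmetric extension.\footnote{As written, this reduction~\cite[Proposition~1]{SHPW25} takes a common eigenbasis of all the permutation operators, which do not commute for $k\ge3$. The theorem is unaffected, and we make no use of the reduction.} It then applies Uhlmann's theorem, symmetrizes the resulting vector, and bounds each cross term in its squared norm by $1/d$.

The shortest route that we know from the literature combines two lemmas. Let $\Pi_i$ be the test between Alice and the $i$th Bob. Wilde~\cite[Section~3.3]{Wil26} showed that $\|\Pi_i\Pi_j\|=1/d$ for $i\ne j$, by composing isometries onto the ranges of the two tests and following the two twistings on Alice's shield. A lemma of Tomamichel, Fehr, Kaniewski, and Wehner~\cite[Lemma~2]{TFKW13}, proved by decomposing a block Gram matrix along permutations and generalized in~\cite{BT26}, then gives $\|\sum_i\Pi_i\|\le1+(k-1)/d$. Symmetry yields~\eqref{eq:value}.

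Without twisting, this norm bound is the ``star bound'' of Hamiltonian complexity, which has a sum-of-squares proof based on the anticommutator of two tests~\cite[Lemmas~2.6 and~3.4]{JKKSW24}. Its weighted version governs asymmetric cloning and has been studied by spectral arguments of Lieb--Mattis or Perron--Frobenius type~\cite{KKR09,KRK12,NPR22}.

Each of these arguments has to control several noncommuting projections at once. Ours involves a single test, which it compares with an operator that is diagonal in the key basis. Both the overlap computation and the norm lemma are thereby removed, and the twisting enters only through the fact that it commutes with such an operator.

\subsection{Summary of results}

After fixing notation in Section~\ref{sec:background}, we proceed as follows:
\begin{itemize}
    \item \textbf{(Theorem~\ref{thm:main})} Section~\ref{sec:test} contains our main contribution, a self-contained proof of~\cite[Theorem~1]{SHPW25} for all $d$ and $k$, all shields, and all twistings.
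    \item \textbf{(Proposition~\ref{prop:tight})} In the same section, we show that every privacy test attains the bound on some $k$-extendible state.
    \item \textbf{(Corollary~\ref{cor:key})} In Section~\ref{sec:key}, we recall how the limit of~\cite{SHPW25} on one-shot, one-way distillable key follows.
    \item \textbf{(Theorem~\ref{thm:join})} In Section~\ref{sec:join}, we drop the symmetry among the Bobs and find the exact trade-off among their passing probabilities. For tests with a common key system and key basis on Alice's side, this answers the question about joinable states raised in~\cite[Section~7.2]{SHPW25}.
\end{itemize}

\section{Background}\label{sec:background}

In this section, we collect the two definitions needed to state the theorem. All systems are finite dimensional, and identity operators on the remaining systems are usually left implicit. We write $[k]\coloneqq\{1,\dots,k\}$ and $B_{[k]}\coloneqq B_1\cdots B_k$.

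\subsection{Private states and privacy tests}

Alice and Bob hold key systems $A$ and $B$, each with a fixed orthonormal \emph{key basis} $\{\ket m\}_{m=0}^{d-1}$, and shield systems $A'$ and $B'$ of arbitrary dimensions. Let $\Phi^d_{AB}$ be the projection onto $d^{-1/2}\sum_m\ket{mm}_{AB}$. A \emph{twisting unitary} has the form
\begin{equation}\label{eq:twist}
    V=\sum_{m=0}^{d-1}I_A\otimes\proj m_B\otimes U^m_{A'B'},
\end{equation}
where the $U^m$ are arbitrary unitaries. A \emph{private state} is a state $\gamma=V(\Phi^d_{AB}\otimes\tau_{A'B'})V^\dagger$, with $\tau$ any state of the shields. Its \emph{privacy test} is the measurement $\{\Pi,I-\Pi\}$, in which passing corresponds to the projection
\begin{equation}\label{eq:test}
    \Pi\coloneqq V\left(\Phi^d_{AB}\otimes I_{A'B'}\right)V^\dagger .
\end{equation}

\subsection{\texorpdfstring{$k$}{k}-Extendibility}

Let $k\ge2$. A state $\sigma_{ABA'B'}$ is \emph{$k$-extendible} across $AA'\!:\!BB'$ if it is the marginal on $AB_1A'B'_1$ of a state $\omega_{AB_{[k]}A'B'_{[k]}}$ that is invariant under all permutations of the $k$ pairs $B_iB'_i$. We call $\omega$ a \emph{$k$-extension} of $\sigma$, and we call the holder of $B_iB'_i$ the $i$th Bob. The same definition applies to any bipartite state, with Bob's whole system in place of $BB'$.

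\section{Privacy test for \texorpdfstring{$k$}{k}-extendible states}\label{sec:test}

In this section, we prove the bound and then show that it is attained.

\begin{theorem}[{\cite[Theorem~1]{SHPW25}}]\label{thm:main}
Let $\sigma_{ABA'B'}$ be $k$-extendible across $AA'\!:\!BB'$, and let $\Pi$ be a privacy test of key dimension $d$, as in~\eqref{eq:test}. Then
\begin{equation}\label{eq:main}
    \Tr[\Pi\sigma]\le\frac1d+\frac1k-\frac1{dk}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega$ be a $k$-extension of $\sigma$, and let $\Pi$ and $V$ act on $AB_1A'B'_1$. Measure $A,B_1,\dots,B_k$ in the key basis, and split a unit prize equally among the Bobs whose outcome equals Alice's, if there are any. The first Bob's share is the observable
\begin{equation}\label{eq:share}
    Q\coloneqq\sum_{b}\sum_{m=0}^{d-1}\frac{1}{n_m(b)}\proj{mm}_{AB_1}\otimes\proj b_{B_2\cdots B_k},
    \qquad n_m(b)\coloneqq1+\bigl|\{j\ge2:b_j=m\}\bigr|,
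\end{equation}
where $b=(b_2,\dots,b_k)$ runs over the outcomes of the other Bobs. The $k$ shares add up to at most one, and by symmetry they have the same expectation. Hence $\Tr[Q\omega]\le1/k$.

For each $b$ we have $\sum_m n_m(b)=d+k-1$, since each of the other Bobs is counted exactly once. By the Cauchy--Schwarz inequality, every vector $\ket v_{AB_1}$ therefore satisfies
\begin{equation}\label{eq:cs}
    \langle v|\Phi^d|v\rangle=\frac1d\,\Bigl|\sum_m\langle mm|v\rangle\Bigr|^2
    \le\frac{d+k-1}{d}\sum_m\frac{|\langle mm|v\rangle|^2}{n_m(b)} .
\end{equation}
As this holds for each $b$, we get $\Phi^d_{AB_1}\le\frac{d+k-1}{d}\,Q$. The operator $Q$ is diagonal in the key basis and acts trivially on the shields, so it commutes with $V$. Conjugating by $V$ thus gives $\Pi\le\frac{d+k-1}{d}\,Q$, and
\[
    \Tr[\Pi\sigma]=\Tr[\Pi\omega]\le\frac{d+k-1}{d}\cdot\frac1k=\frac1d+\frac1k-\frac1{dk}. \qedhere
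\]
\end{proof}

\begin{remark}
Extendibility was used only to make the distribution of the measured keys symmetric in the Bobs. The bound therefore holds whenever $\sigma$ extends to $k-1$ further $d$-valued registers, possibly classical, with this symmetry.
\end{remark}

\begin{remark}
Dominating a matrix by a diagonal one through a weighted Cauchy--Schwarz inequality is the classical device behind the Schur test, and the numbers $n_m(b)/(d+k-1)$ are those of Laplace's rule of succession. The Cauchy--Schwarz inequality in the key basis also underlies the bound $1/d$ for separable states~\cite{HHHO09}, \cite[Lemma~10]{WTB17}. Our contribution is to let the weights depend on the other Bobs' keys, so that their reciprocals become shares of a single prize.
\end{remark}

To attain the bound, we twist the state that is known to be optimal when there are no shields~\cite{KKR09}, \cite[Theorem~3.7]{JKKSW24}.

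\begin{proposition}\label{prop:tight}
For every privacy test $\Pi$ and every $k\ge2$, some $k$-extendible state achieves equality in~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Replacing each $U^m$ by $U^m(U^0)^\dagger$ leaves $\Pi$ unchanged, so we may assume that $U^0=I$. Let $\Pi_i$ be the test acting on $AB_iA'B'_i$. Fix a unit vector $\ket\phi=\ket\alpha_{A'}\otimes\ket\beta^{\otimes k}$ of the shields, and set
\begin{equation}\label{eq:g}
    \ket{g_i}\coloneqq\sum_{m=0}^{d-1}\ket{mm}_{AB_i}\otimes\ket{0\cdots0}_{B_{[k]\setminus i}}\otimes U^m_{A'B'_i}\ket\phi .
\end{equation}
This vector lies in the range of $\Pi_i$, and for $i\ne j$ only the terms with $m=0$ contribute to $\langle g_i|g_j\rangle$. Consequently,
\begin{equation}\label{eq:gram}
    \langle g_i|g_i\rangle=d,\qquad\langle g_i|g_j\rangle=1\quad(i\ne j),\qquad\Pi_i\ge\frac1d\proj{g_i}.
\end{equation}
The vector $\ket\psi\coloneqq\sum_i\ket{g_i}$ is invariant under permutations of the Bobs, with $\langle g_1|\psi\rangle=d+k-1$ and $\langle\psi|\psi\rangle=k(d+k-1)$. After normalization, its marginal on $AB_1A'B'_1$ is a $k$-extendible state that passes with probability at least
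\[
    \frac{|\langle g_1|\psi\rangle|^2}{d\,\langle\psi|\psi\rangle}=\frac{d+k-1}{dk}. \qedhere
\]
\end{proof}

\section{Limits on one-way key distillation}\label{sec:key}

In this section, we recall for completeness the main application in~\cite{SHPW25}. The deduction from Theorem~\ref{thm:main} is theirs.

A one-way LOCC channel has the form $\mathcal L=\sum_x\mathcal E^x\otimes\mathcal F^x$, where Alice's maps $\mathcal E^x$ are completely positive and sum to a channel, and Bob's maps $\mathcal F^x$ are channels. The one-shot, one-way distillable key $K^{\varepsilon,\to}(\rho)$ is the supremum of $\log_2d$ over such channels and over private states $\gamma$ of key dimension $d$ with $F(\mathcal L(\rho),\gamma)\ge1-\varepsilon$, where $F(\xi,\gamma)\coloneqq\|\sqrt\xi\sqrt\gamma\|_1^2$. The $k$-unextendible hypothesis-testing divergence $E^\varepsilon_k(\rho)$ of~\cite{KDWW19} is given by
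\begin{equation}
    2^{-E^\varepsilon_k(\rho)}=\sup_{\sigma\ k\text{-extendible}}\ \inf_{0\le\Lambda\le I}\left\{\Tr[\Lambda\sigma]:\Tr[\Lambda\rho]\ge1-\varepsilon\right\}.
\end{equation}
We use one standard fact~\cite[Lemma~9]{WTB17}: if a state $\xi$ satisfies $F(\xi,\gamma)\ge1-\varepsilon$, then it passes the privacy test of $\gamma$ with probability at least $1-\varepsilon$.

\begin{corollary}[{\cite[Theorem~2]{SHPW25}}]\label{cor:key}
Let $k\ge2$ and $\varepsilon\in[0,1]$. Every bipartite state $\rho$ with $E^\varepsilon_k(\rho)<\log_2k$ satisfies
\begin{equation}
    K^{\varepsilon,\to}(\rho)\le\log_2\frac{k-1}{k}-\log_2\!\left(2^{-E^\varepsilon_k(\rho)}-\frac1k\right).
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal L$, $\gamma$, and $d$ be as in the definition of $K^{\varepsilon,\to}(\rho)$, let $\Pi$ be the test of $\gamma$, and put $\Lambda\coloneqq\mathcal L^\dagger(\Pi)$. Then $0\le\Lambda\le I$ and $\Tr[\Lambda\rho]\ge1-\varepsilon$. The channel $\sum_x\mathcal E^x\otimes(\mathcal F^x)^{\otimes k}$ maps a $k$-extension of any state $\sigma$ to a $k$-extension of $\mathcal L(\sigma)$. Theorem~\ref{thm:main}, applied to $\mathcal L(\sigma)$, therefore gives $2^{-E^\varepsilon_k(\rho)}\le\frac1k+\frac{k-1}{kd}$. Solving for $d$ proves the claim.
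\end{proof}

\section{Privacy tests for joinable states}\label{sec:join}

In this section, we remove the symmetry assumption by splitting the prize unequally.

States $\sigma^i_{AB_iA'B'_i}$, $i\in[k]$, are \emph{joinable} if they are the marginals of a single state $\omega_{AB_{[k]}A'B'_{[k]}}$. For each $i$, let $\Pi_i$ be a privacy test on $AB_iA'B'_i$. The tests share Alice's key system $A$, of dimension $d$, and its key basis, but their twistings and the shields $B'_i$ may differ.

\begin{theorem}\label{thm:join}
Let $\Pi_1,\dots,\Pi_k$ be as above, and let $q\in[0,1]^k$. There exist joinable states with $\Tr[\Pi_i\sigma^i]\ge q_i$ for all $i\in[k]$ if and only if
\begin{equation}\label{eq:join}
    \sum_{i=1}^k\frac{d\,t_i}{1+(d-1)t_i}\,q_i\le1
\end{equation}
for every probability vector $(t_1,\dots,t_k)$ with positive entries.
\end{theorem}

\begin{proof}
Write $f(x)\coloneqq dx/(1+(d-1)x)$ and $p_i(\omega)\coloneqq\Tr[\Pi_i\omega]$. We first show that, for every such $t$,
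\begin{equation}\label{eq:support}
    \max_\omega\sum_if(t_i)\,p_i(\omega)=1 .
\end{equation}
Split the prize among the Bobs who agree with Alice in proportion to their weights $t_i$. The share $Q_i$ of the $i$th Bob has the form~\eqref{eq:share}, with $B_i$ in place of $B_1$ and with
\begin{equation}
    n_m(b)=1+\sum_{j\ne i:\,b_j=m}\frac{t_j}{t_i},\qquad\text{so that}\qquad\sum_mn_m(b)=d+\frac{1-t_i}{t_i}=\frac{d}{f(t_i)} .
\end{equation}
Using this total in~\eqref{eq:cs} and conjugating by the $i$th twisting gives $f(t_i)\Pi_i\le Q_i$. Since $\sum_iQ_i\le I$, the maximum in~\eqref{eq:support} is at most one.

For the reverse inequality, normalize each twisting so that $U^0=I$, and define $\ket{g_i}$ by~\eqref{eq:g} using the $i$th twisting and any fixed unit vector $\ket\phi$ of the shields. The relations~\eqref{eq:gram} still hold. For $\ket\psi\coloneqq\sum_it_i\ket{g_i}$ they give $\langle g_i|\psi\rangle=1+(d-1)t_i$, so $\ket\psi\ne0$ and
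\begin{equation}
    \sum_if(t_i)\langle\psi|\Pi_i|\psi\rangle\ge\sum_i\frac{f(t_i)}{d}\langle g_i|\psi\rangle^2=\sum_it_i\langle g_i|\psi\rangle=\langle\psi|\psi\rangle .
\end{equation}
This proves~\eqref{eq:support}, and with it the necessity of~\eqref{eq:join}.

Conversely, suppose that no $\omega$ satisfies $p_i(\omega)\ge q_i$ for all $i$. The compact convex set of vectors $p(\omega)$ can then be strictly separated from the closed convex set $q+[0,\infty)^k$. That is, there is a vector $w$ with nonnegative entries such that $w\cdot q>\max_\omega w\cdot p(\omega)$. After a small perturbation, all entries of $w$ are positive. The function $f$ is a continuous increasing bijection of $[0,1]$. As $c$ runs from $0$ to $1/\max_iw_i$, the sum $\sum_if^{-1}(cw_i)$ therefore runs continuously from $0$ to at least $1$, and it equals $1$ for some $c>0$. With $t_i\coloneqq f^{-1}(cw_i)$, equation~\eqref{eq:support} gives $\sum_if(t_i)q_i>1$, so~\eqref{eq:join} fails.
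\end{proof}

Condition~\eqref{eq:join} involves neither the shields nor the twistings. The trade-off for privacy tests is thus the same as the trade-off for the fidelities with $\Phi^d_{AB_i}$, which is the subject of~\cite{KKR09,KRK12,NPR22}. This is the outcome anticipated in~\cite[Section~7.2]{SHPW25}.

\section{Conclusion}

\subsection{Summary}

We proved the privacy-test bound for $k$-extendible states by comparing the test with one Bob's share of a prize for guessing Alice's key. That share is a function of the measured keys alone, which explains why twisting cannot raise the bound. Unequal shares give the exact trade-off for joinable states when the tests use the same key system and key basis for Alice.

\subsection{Future directions}

Our argument measures the keys of all the Bobs at once, so it needs their systems to be disjoint. The overlap bound of~\cite{Wil26} also covers receivers that share a quantum subsystem, as required for the strong converse proved there. We do not know whether a counting argument can reach that setting.

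\end{document}
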